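# Recovering a Regular Covariance History From the Endpoint Distribution of a Brownian Process in SU(2) or SO(3)

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies Brownian processes in $SU(2)$ or $SO(3)$ whose covariance matrix $C(t)$ varies with time and which are observed only at the final time. In a vector space, the distribution of the endpoint depends on $C$ only through its integral. On these two groups the situation is shown to be very different. Call $C$ regular if it is continuous, piecewise twice continuously differentiable, and has a simple smallest eigenvalue at every time. Among twice continuously differentiable functions, this condition is open and dense. Within the regular class, the endpoint distribution determines the starting point and the whole function $C$, up to two unavoidable ambiguities: a change of time, and a redistribution in time of the isotropic part of $C$. Neither analyticity nor smallness is assumed. The proof uses the spin of an irreducible representation as the spectral parameter of an inverse problem of Borg–Marchenko type. The result yields consistent estimation over compact classes of regular covariances, a description of when a constant drift is identifiable, and a uniqueness theorem for inhomogeneous random optical fibers with regular covariance.**

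***Index Terms*—Brownian motion, compact Lie group, identifiability, inverse problem, noncommutative harmonic analysis, polarization.**

## I. Introduction

This paper asks how much of the past of a Brownian process in a compact Lie group can be read from its distribution at one instant. The process starts at $g$ and is driven, for one unit of time, by a noise with covariance matrix $C(t)$. The function $C$ is called the profile, and the distribution of the endpoint is denoted $N_L(g,C)$.

Said and Manton [1] studied these distributions for constant $C$, as analogues of normal distributions. For $SU(2)$, they recovered $g$ and $C$ from the mean of one matrix embedding of the group. They drew no conclusion about the composition of noises whose covariances do not commute. Such compositions arise in their application, a random optical fiber, once the fiber is inhomogeneous. They also arise in the central limit theorem for products of independent group elements which are not identically distributed [2]–[4].

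In a vector space, the endpoint is normal with covariance $\int_0^1C$, and the order of events is lost. The main result, Theorem 1 in Section III, is that on $SU(2)$ and $SO(3)$ this order survives. It concerns regular profiles: those which are continuous, piecewise $\mathcal C^2$, and have a simple smallest eigenvalue at each time. Two regular profiles give the same distribution only if they differ by a change of time and by a multiple of the identity with integral zero. Thus one distribution on a three-dimensional group carries four arbitrary functions of time, and determines them all.

The proof occupies Sections IV–VI. Section IV shows that, for large spin $l$, the characteristic function has two dominant singular vectors. Section V computes the plane they span, with an error exponentially small in $l$, in terms of Laplace transforms. Section VI inverts this computation near the final time, removes the part of the profile so recovered, and continues backward. Section VII treats estimation and drift. Section VIII applies the result to polarized light.

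The closest earlier work is of three kinds.

- For time-homogeneous processes, the question whether one distribution determines the generator is known as uniqueness of embedding. It has been answered for Gaussian measures on the affine group [5] and on simply connected nilpotent groups [6]. There, a Gaussian generator is a finite-dimensional unknown.
- Chen [7] and Hambly and Lyons [8] showed that a path is determined, up to parametrization and backtracking, by its developments into all Lie groups. The characteristic function of $N_L(g,C)$ is a development of the path $\int_0^tC$. However, it is known only at one scale, and only in matrices obeying the commutation relations of spin. Their theorems therefore do not apply.
- Simon [9] proved a local Borg–Marchenko theorem by writing the Weyl function as the Laplace transform of an amplitude, up to an exponentially small error. That strategy is borrowed here, with the integer $l$ as spectral parameter.

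The proof also uses the Holstein–Primakoff approximation [10], the adiabatic idea of following a spectral projection [11], the "intelligent" spin states of [12], and downward continuation for hyperbolic equations [13]. No previous result is known to the author in which a time-dependent covariance is recovered from one marginal of a process in a compact Lie group.

The theorem is limited to the two groups named, and both profiles being compared must be regular. Profiles with jumps are not covered. Three elementary lemmas are deferred to the appendix.

## II. Mathematical Background

### A. Brownian Processes

Let $G$ be $SU(2)$ or $SO(3)$. Choose a basis $X_1,X_2,X_3$ of its Lie algebra $\mathfrak g$ which identifies the bracket with the vector product of $\mathbb R^3$. For $h\in G$, let $O_h$ be the rotation matrix of $\mathrm{Ad}_h$.

A *profile* is a continuous function $C$ from $[0,1]$ to the symmetric positive semidefinite $3\times3$ matrices. Let $B$ be a continuous centered Gaussian process with independent increments, such that $B_t$ has covariance $\int_0^tC$. Then $N_L(g,C)$ is the distribution of $W_1$, where

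$$dW_t=\sum_{i=1}^3X_i^L(W_t)\circ dB_t^i,\qquad W_0=g. \tag{1}$$

Here $X_i^L$ is the left invariant vector field. The inverse of a right Brownian process is a left one with the same profile, so only (1) needs to be considered.

### B. Characteristic Functions

The irreducible representations $U^l$ of $G$ are indexed by the spin $l$. This is a nonnegative integer, or also a half-integer when $G=SU(2)$. They act on the space $V_l$ of polynomials in $z$ of degree at most $2l$. The monomials are orthogonal, with $\|z^k\|^2=\binom{2l}{k}^{-1}$. The derivative of $U^l$ sends $X_j$ to $-iJ_j$, where $J_j$ is Hermitian of norm $l$. With $\partial=d/dz$ and $J_\pm=J_1\pm iJ_2$,

$$J_+=\partial,\qquad J_-=2lz-z^2\partial,\qquad J_3=l-z\partial. \tag{2}$$

For a real symmetric matrix $A$, write $A[J]=\sum A_{ij}J_iJ_j$. Then $I[J]=l(l+1)$, and $A[J]\ge0$ whenever $A\ge0$. Conjugation by $U^l(h)$ changes $A[J]$ into $(O_hAO_h^T)[J]$. The antiunitary map

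$$\Theta z^k=(-1)^kz^{2l-k}$$

anticommutes with each $J_j$, so it commutes with each $A[J]$.

The characteristic function $\phi(l)=\mathbb E[U^l(W_1)]$ determines the distribution of $W_1$, by the Peter–Weyl theorem. By Itô's formula, the adjoint $M_t=\mathbb E[U^l(W_t)]^\dagger$ solves

$$\dot M_t=-\tfrac12\,C(t)[J]\,M_t,\qquad M_0=U^l(g)^{-1}. \tag{3}$$

## III. Inhomogeneous Brownian Distributions

Let $c_1\le c_2\le c_3$ be the eigenvalues of $C(t)$. The profile is *regular* if $c_1(t)<c_2(t)$ for all $t$, and $C$ is $\mathcal C^2$ on each closed interval of some finite partition of $[0,1]$. The symmetric matrices with $c_1=c_2$ form a set of codimension two. Hence regular profiles are open and dense among $\mathcal C^2$ profiles.

For a regular profile, let $\omega=\sqrt{(c_2-c_1)(c_3-c_1)}$ and define

$$\sigma=\int_0^1c_1,\qquad T=\int_0^1\omega,\qquad Q\Big(-\int_t^1\omega\Big)=\frac{C(t)-c_1(t)I}{\omega(t)}. \tag{4}$$

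The function $Q$ is continuous and piecewise $\mathcal C^2$ on $[-T,0]$. Its values lie in the four-dimensional manifold $\mathcal Q$ of symmetric matrices with eigenvalues $0,a,1/a$, for some $a>0$. Any function with these properties, with $T>0$, will be called a *reduced profile*. A unit vector $n(t)$ in the kernel of $Q(t)$ is its *axis*.

**Theorem 1:** Let $G=SU(2)$ or $SO(3)$, let $g,\tilde g\in G$, and let $C,\tilde C$ be regular profiles. Then $N_L(g,C)=N_L(\tilde g,\tilde C)$ if and only if

$$g=\tilde g,\qquad\sigma=\tilde\sigma,\qquad T=\tilde T,\qquad Q=\tilde Q.$$

The last three equalities say that

$$\tilde C(t)=\dot\rho(t)\,C(\rho(t))+\beta(t)I,$$

where $\rho$ is an increasing $\mathcal C^1$ diffeomorphism of $[0,1]$ and $\int_0^1\beta=0$.

Some hypothesis on the profiles is needed. For a small symmetric matrix $A$, the profiles $I+\sin(2\pi t)A$ all give the distribution $N_L(g,I)$, because the operators in (3) then commute. These profiles pass through a multiple of the identity.

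The "if" part of the theorem follows from (3). Let

$$H(t)=\tfrac l2-\tfrac12\,Q(t)[J],$$

and let $S(t,t')$ solve $\partial_tS=H(t)S$ with $S(t',t')=I$. The change of time in (4) gives

$$\phi(l)^\dagger=e^{-\sigma l(l+1)/2-Tl/2}\;S(0,-T)\,U^l(g)^{-1}. \tag{5}$$

The converse is proved in Section VI.

## IV. Characteristic Functions at Large Spin

In this section and the next, $Q$ is a reduced profile and $l$ is a large integer. The letters $K,c$ denote positive constants which are independent of $l$ and may change from line to line.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H(t)$. By Lemma 1 in the appendix, uniformly in $t$,

$$\lambda_1=o(l),\qquad\lambda_2=o(l),\qquad\lambda_3=-l+o(l). \tag{6}$$

Proposition 1 transfers this gap to the singular values $s_1\ge s_2\ge\cdots$ of $S(t,t')$.

**Proposition 1:** Uniformly in $-T\le t'\le t\le0$,

$$s_1=e^{o(l)},\qquad s_2=e^{o(l)},\qquad s_3\le e^{-l(t-t')+o(l)}.$$

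*Proof:* Since $H$ is Hermitian, the differential equations for $S$ and for its third exterior power give

$$s_1\le\exp\int_{t'}^t\lambda_1,\qquad s_1s_2s_3\le\exp\int_{t'}^t(\lambda_1+\lambda_2+\lambda_3).$$

By (6), it remains to show $s_2\ge e^{-o(l)}$.

Let $P(t)$ be the spectral projection of $H(t)$ for $\lambda_1,\lambda_2$. Fix a time where $Q$ is differentiable, and choose coordinates in which $n=e_3$ at that time. On the range of $P$, one has $Q[J]=l-2H\le2l$. Therefore $\|J_1P\|$ and $\|J_2P\|$ are at most $K\sqrt l$. Differentiating $Qn=0$ gives $\dot Q_{33}=0$. Since $\|[J_j,J_3]\|\le l$, it follows that $\|\dot HP\|\le Kl^{3/2}$.

Differentiating $HP=PH$ shows that $X=(I-P)\dot PP$ satisfies $XH-HX=(I-P)\dot HP$. Hence

$$X=\int_0^\infty e^{sH}(I-P)\dot HP\,e^{-sH}ds,\qquad\|X\|\le\frac{\|\dot HP\|}{\lambda_2-\lambda_3}\le K\sqrt l.$$

Moreover, $\dot P=X+X^\dagger$.

Now let $\dot\psi=H\psi$, and put $\xi=\|P\psi\|$ and $\eta=\|(I-P)\psi\|$. By (6), for some $\epsilon=\epsilon_l\to0$ and all large $l$,

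$$\begin{aligned}\frac d{dt}(\xi^2-\eta^2)&\ge-2\epsilon l\,\xi^2+2(1-\epsilon)l\,\eta^2-4K\sqrt l\,\xi\eta\\&\ge-(2\epsilon l+4K^2)(\xi^2-\eta^2).\end{aligned}$$

The second step uses $4K\sqrt l\,\xi\eta\le4K^2\xi^2+l\eta^2$. If $\psi(t')$ belongs to the two-dimensional range of $P(t')$, this yields $\|\psi(t)\|\ge e^{-o(l)}\|\psi(t')\|$, as required. ■

For large $l$, the first two left singular vectors of $S(0,-T)$ thus span a well defined plane $E\subset V_l$. Call it the *dominant plane*. It is unchanged by the scalar and unitary factors in (5), so it is determined by the distribution. It is also invariant under $\Theta$, which commutes with $S$ and $S^\dagger$.

**Proposition 2:** Fix $0<\tau\le T$. For all $v\in V_l$,

$$\operatorname{dist}\big(S(0,-\tau)v,\,E\big)\le e^{-\tau l+o(l)}\|v\|.$$

*Proof:* Let $E_\tau$ be the dominant plane of $S(0,-\tau)$. With $E_\tau$ in place of $E$, the inequality is the bound on $s_3$.

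By the bounds on $s_1$ and $s_2$, a unit vector of $E$ can be written $S(0,-\tau)v$ with $\|v\|\le e^{o(l)}$. It is therefore within $e^{-\tau l+o(l)}$ of $E_\tau$. The two planes have the same dimension, so their orthogonal projections differ by at most $e^{-\tau l+o(l)}$. The claim follows, using $\|S(0,-\tau)\|\le e^{o(l)}$. ■

## V. Computation of the Dominant Plane

By Proposition 2, it is enough to construct an accurate solution of $\dot\psi=H\psi$ on a short final interval. Assume $Q$ is $\mathcal C^2$ on $[-2\tau,0]$. Applying one fixed rotation to all the $Q(t)$ conjugates $S$ by a unitary matrix, so assume also that $n(0)=e_3$.

### A. A Normal Form

Define rotations $O(t)$ by $\dot O=(\dot nn^T-n\dot n^T)O$ and $O(0)=I$. Then $O(t)e_3=n(t)$, and $O^T\dot O$ is an infinitesimal rotation about an axis orthogonal to $e_3$. Consequently,

$$-U^l(O)^{-1}\frac d{dt}U^l(O)=\gamma J_--\bar\gamma J_+.$$

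Here $\gamma(t)$ is a complex $\mathcal C^1$ function which is independent of $l$ and determines $O$.

The third row and column of $O^TQO$ vanish, and its remaining block $(q_{ij})$ has determinant one. This block is parametrized by

$$\theta=\frac{q_{11}-q_{22}+2iq_{12}}{2+q_{11}+q_{22}},\qquad|\theta|<1.$$

Using $[J_+,J_-]=2J_3$, one finds

$$(O^TQO)[J]=\frac{(J_-+\bar\theta J_+)(J_++\theta J_-)}{1-|\theta|^2}+J_3.$$

Put $\kappa=\gamma+\theta\bar\gamma$, so that $\gamma=(\kappa-\theta\bar\kappa)/(1-|\theta|^2)$. The $\mathcal C^1$ function

$$y=(\theta,\dot\theta,\kappa),$$

known on a final interval, determines $Q$ on that interval.

The substitution $\psi=U^l(O)f$ changes $\dot\psi=H\psi$ into $\dot f=\mathcal Lf$, where

$$\mathcal L=\tfrac l2-\tfrac12(O^TQO)[J]+\gamma J_--\bar\gamma J_+.$$

Through (2), $\mathcal L$ acts on all holomorphic functions of $z$. Let $F=1-\theta z^2$. Direct differentiation gives the operator identities

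$$\begin{aligned}F^{-l}(J_++\theta J_-)F^l&=F\partial,\\F^{-l}(J_-+\bar\theta J_+)F^l&=(\bar\theta-z^2)\partial+2l(1-|\theta|^2)z/F,\\F^{-l}J_3F^l&=l-z\partial+2l\theta z^2/F,\\F^{-l}(\gamma J_--\bar\gamma J_+)F^l&=-(\bar\gamma+\gamma z^2)\partial+2l\kappa z/F.\end{aligned}$$

Also, $F^{-l}\partial_t(F^l)=-l\dot\theta z^2/F$. The equation for $\varphi=F^{-l}f$ is therefore

$$\dot\varphi=-lz\partial\varphi+lz(\partial\Gamma)\varphi+\mathcal B_0\varphi,$$

where

$$\Gamma=\int_0^z\frac{2\kappa+(\dot\theta-\theta)\zeta}{1-\theta\zeta^2}\,d\zeta=2\kappa z+\tfrac12(\dot\theta-\theta)z^2+O(z^3), \tag{7}$$

$$\mathcal B_0=-\frac{\bar\theta-z^2}{2(1-|\theta|^2)}\,\partial F\partial+\Big(\frac z2-\bar\gamma-\gamma z^2\Big)\partial.$$

Let $\mu(t)$ satisfy $\mu(0)=0$ and $\dot\mu=(\mathcal B_0e^\Gamma)|_{z=0}$. Writing $f=F^le^{\Gamma+\mu}w$ leads to the normal form

$$\dot w=-lz\partial w+\mathcal Bw,\qquad\mathcal B=e^{-\Gamma}\mathcal B_0e^\Gamma-\dot\Gamma-\dot\mu. \tag{8}$$

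Write $\mathcal B=p_2\partial^2+p_1\partial+p_0$ and $p_\nu=\sum_ip_{\nu,i}z^i$. Three properties will be used.

(a) The operator $\mathcal B$ does not depend on $l$, and $p_{0,0}=0$.

(b) The $p_\nu$ are smooth in $(y,\dot y,z)$ and holomorphic in $z$, for $|\theta z^2|<1$. By Cauchy's inequalities, $(p_{\nu,i})$ is a Lipschitz function of $(y,\dot y)$ with values in $\ell^1$, on bounded sets where $|\theta|\le\vartheta<1$.

(c) The derivative $\dot y$ enters only through $\dot\Gamma$. By (7), there are smooth functions $h_1,h_2$ such that

$$p_{0,1}=-2\dot\kappa+h_1(y),\qquad p_{0,2}=-\tfrac12\ddot\theta+h_2(y). \tag{9}$$

### B. The Amplitude

Since $l$ appears linearly in (8), a solution can be sought as a Laplace transform. Choose $K_0\ge1$ bounding $\sum_{\nu,i}|p_{\nu,i}(t)|$. Put $\Lambda=120K_0$, and decrease $\tau$ so that $2\Lambda\tau\le1$. Let

$$\Delta=\{(t,s):\ t\le0\le s,\ |t|+s\le2\tau\}.$$

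For a series $\Phi=\sum_k\Phi_k(t,s)z^k$ with continuous coefficients, define

$$\|\Phi\|_\Delta=\sup_{k\ge0}\ \sup_\Delta\ e^{-\Lambda ks}|\Phi_k(t,s)|.$$

The coefficient $(\mathcal B\Phi)_k$ involves only the $\Phi_j$ with $j\le k+2$, with factors at most $(k+2)(k+1)$. As $\Lambda s\le1$ and $2e^2<15$,

$$|(\mathcal B\Phi)_k(t,s)|\le15K_0(k+1)^2e^{\Lambda ks}\|\Phi\|_\Delta. \tag{10}$$

**Proposition 3:** There is a unique $\Phi$ with $\|\Phi\|_\Delta<\infty$ such that, for $k\ge1$,

$$\Phi_k(t,s)=\frac1kp_{0,k}\Big(t-\frac sk\Big)+\frac1k\int_0^s(\mathcal B\Phi)_k\Big(t-\frac{s-s'}k,s'\Big)ds', \tag{11}$$

and such that $\Phi_0(t,s)=-\int_t^0(\mathcal B\Phi)_0(t',s)\,dt'$. For $-\tau\le t\le0$ and $|z|\le1/4$, the function

$$w(t,z)=1+\int_0^\tau e^{-ls}\Phi(t,s,z)\,ds$$

is bounded uniformly in $l$ and satisfies

$$\dot w=-lz\partial w+\mathcal Bw-e^{-l\tau}z\partial\Phi(t,\tau,z). \tag{12}$$

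*Proof:* All paths of integration stay in $\Delta$. By (10), the integral in (11) contributes at most

$$\frac{15K_0(k+1)^2}{\Lambda k^2}\,\|\Phi\|_\Delta\le\frac12\|\Phi\|_\Delta$$

to the norm. The integral for $k=0$ contributes at most $30K_0\tau\|\Phi\|_\Delta\le\frac12\|\Phi\|_\Delta$. The contraction principle gives existence and uniqueness, with $\|\Phi\|_\Delta\le2K_0$. In particular $|\Phi_k|\le2K_0e^k$, so $\Phi$ is holomorphic for $|z|<1/e$.

For every $k\ge0$, the coefficient $\Phi_k$ is differentiable along the lines of direction $(1,k)$. Using (a) for $k=0$,

$$(\partial_t+k\partial_s)\Phi_k=(\mathcal B\Phi)_k,\qquad k\Phi_k(t,0)=p_{0,k}(t). \tag{13}$$

Multiply the first equation by $e^{-ls}$ and integrate over $[t',t]\times[0,\tau]$, along these lines. This shows that $w_k$ is $\mathcal C^1$, with

$$\dot w_k+klw_k=p_{0,k}-ke^{-l\tau}\Phi_k(t,\tau)+\int_0^\tau e^{-ls}(\mathcal B\Phi)_k\,ds.$$

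Since $\mathcal B1=p_0$, this is (12). ■

The series $\Phi$ does not depend on $l$. It plays the role of the amplitude in [9].

### C. Return to Polynomials

Let $f=F^le^{\Gamma+\mu}w$, with $w$ as in Proposition 3. Let $\Pi$ denote Taylor truncation at degree $m=\lfloor l/10\rfloor$, and put $\chi=\Pi f(0)=\sum\chi_kz^k$. Expanding $f(0)$ gives $\chi_0=1$ and

$$\begin{aligned}\chi_1&=2\kappa+w_1,\\\chi_2&=-l\theta+2\kappa^2+\tfrac12(\dot\theta-\theta)+2\kappa w_1+w_2.\end{aligned} \tag{14}$$

Here all quantities are taken at $t=0$, and $w_k=\int_0^\tau e^{-ls}\Phi_k(0,s)\,ds=O(1/l)$ for $k=1,2$.

**Proposition 4:** The orthogonal projections onto $E$ and onto $\operatorname{span}(\chi,\Theta\chi)$ differ by at most $Ke^{-cl}$. Moreover, unit vectors $v\in E$ satisfy $\|J_3v\|^2=l^2(1-o(1))$.

*Proof:* By Lemma 2 in the appendix, the Taylor coefficients of $f(t)$ obey

$$\|f_kz^k\|\le K\sqrt l\,e^{-ck},\qquad k\le m+2. \tag{15}$$

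In particular, $\|\Pi f(t)\|\le K\sqrt l$. By (12),

$$(\partial_t-\mathcal L)\Pi f=(\Pi\mathcal L-\mathcal L\Pi)f-e^{-l\tau}\,\Pi\big(F^le^{\Gamma+\mu}z\partial\Phi(t,\tau,\cdot)\big).$$

The operator $\mathcal L$ changes degrees by at most two, and its norm on $V_l$ is at most $Kl^2$. The first term on the right thus involves only the $f_k$ with $m-1\le k\le m+2$, and it is $O(e^{-cl})$ by (15). The second term is $O(e^{-cl})$ by Lemma 2.

Duhamel's formula and the bound on $s_1$ in Proposition 1 now give

$$\chi=S(0,-\tau)\,U^l(O(-\tau))\,\Pi f(-\tau)+O(e^{-cl}).$$

By Proposition 2, $\chi$ is within $Ke^{-cl}$ of $E$. The same holds for $\Theta\chi$. These two vectors have no monomial in common, so they are orthogonal. Their common norm is at least $|\chi_0|=1$. The first assertion follows.

By (15), the terms of $\chi$ of degree $k\ge\sqrt l$ have total norm $o(1)$. Since $J_3z^k=(l-k)z^k$, the second assertion holds on $\operatorname{span}(\chi,\Theta\chi)$, and hence on $E$. ■

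## VI. Recovery of the Profile

The next proposition is the central step. Objects attached to a second profile carry a tilde.

**Proposition 5:** Let $Q,\tilde Q$ be reduced profiles whose dominant planes coincide for all large integers $l$. Then $Q=\tilde Q$ on $[-u,0]$ for some $u>0$.

*Proof:* The proof has three steps.

*Step 1: The final axes agree.* Write $n=n(0)$ and $\tilde n=\tilde n(0)$. By Proposition 4, for a unit vector $v\in E=\tilde E$,

$$\big\langle v,(nn^T+\tilde n\tilde n^T)[J]\,v\big\rangle=2l^2(1-o(1)).$$

The left-hand side is at most $(1+|n\cdot\tilde n|)\,l(l+1)$, so $\tilde n=\pm n$. After a choice of signs and a common rotation, both axes equal $e_3$. Apply Section V to both profiles, with common values of $K_0,\Lambda,\tau$.

*Step 2: The final amplitudes agree.* By Proposition 4,

$$\tilde\chi=\alpha\chi+\alpha'\Theta\chi+O(e^{-cl})$$

in $V_l$, for scalars $\alpha,\alpha'$ depending on $l$. The polynomial $\Theta\chi$ has no terms of degree $k\le2$. A coefficient of such a degree is at most $2l$ times the norm. Comparing constant terms gives $\alpha=1+O(e^{-cl})$. Therefore

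$$\tilde\chi_k-\chi_k=O(e^{-cl}),\qquad k=1,2.$$

Letting $l\to\infty$ in (14) shows successively that $\kappa$, $\theta$ and $\dot\theta$ agree at $t=0$. That is, $y(0)=\tilde y(0)$. Then (14) gives $w_k-\tilde w_k=O(e^{-cl})$ at $t=0$, for $k=1,2$.

Put $\Psi=\Phi-\tilde\Phi$. By Lemma 3 in the appendix, there is $0<s_0\le\tau$ such that

$$\Psi_k(0,s)=0,\qquad0\le s\le s_0,\quad k=0,1,2. \tag{16}$$

The case $k=0$ holds by the definition of $\Phi_0$.

*Step 3: Continuation from the final time.* For $0<u\le s_0/2$, let

$$\Omega=\{(t,s):\ t\le0\le s,\ |t|+s/2\le u\},\qquad\delta=\sup_{[-u,0]}|\dot y-\dot{\tilde y}|.$$

Then $\Omega\subset\Delta$, and $|y-\tilde y|\le u\delta$ on $[-u,0]$. Define $\|\Psi\|_\Omega$ as before, with the supremum taken over $\Omega$. The constants below do not depend on $u$.

By (13), $(\partial_t+k\partial_s)\Psi_k=\mathcal R_k$, where $\mathcal R=\mathcal B\Psi+(\mathcal B-\tilde{\mathcal B})\tilde\Phi$. Property (b) and the estimate leading to (10) give, on $\Omega$,

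$$|\mathcal R_k|\le15(k+1)^2e^{\Lambda ks}\big(K_0\|\Psi\|_\Omega+K\delta\big).$$

High and low degrees are now integrated in opposite directions.

For $k\ge3$, integrate from the side $s=0$, as in (11). The path stays in $\Omega$, because $k\ge2$. The initial term is at most $K\delta$ by (b). As in Proposition 3,

$$e^{-\Lambda ks}|\Psi_k|\le\tfrac12\|\Psi\|_\Omega+K\delta. \tag{17}$$

For $k\le2$, integrate from the side $t=0$. The path stays in $\Omega$, because $k\le2$. By (16),

$$\Psi_k(t,s)=-\int_t^0\mathcal R_k\big(t',s+k(t'-t)\big)\,dt'.$$

Consequently,

$$|\Psi_k|\le Ku\big(\|\Psi\|_\Omega+\delta\big). \tag{18}$$

For small $u$, (17) and (18) imply $\|\Psi\|_\Omega\le K\delta$. Substitute this back into (18) at $s=0$. The boundary condition in (13) gives

$$|p_{0,k}-\tilde p_{0,k}|\le Ku\delta\quad\text{on }[-u,0],\qquad k=1,2.$$

By (9), the differences of $\dot\kappa$ and of $\ddot\theta$ are at most $Ku\delta$. The difference of $\dot\theta$ is at most $u\delta$, since $\dot\theta$ is a component of $y$. Thus $\delta\le Ku\delta$, which forces $\delta=0$ when $u$ is small. It follows that $y=\tilde y$, and hence $Q=\tilde Q$, on $[-u,0]$. ■

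*Proof of Theorem 1:* Assume the two distributions are equal. Let $u^*$ be the largest $u\in[0,\min(T,\tilde T)]$ such that $Q=\tilde Q$ on $(-u,0)$. The common invertible factor $S(0,-u^*)$ can be cancelled in (5). This leaves

$$S(-u^*,-T)=a_l\,\tilde S(-u^*,-\tilde T)\,Z_l, \tag{19}$$

with $a_l>0$ and $Z_l$ unitary.

Suppose both $T$ and $\tilde T$ exceed $u^*$. The remaining parts of $Q$ and $\tilde Q$, shifted in time, are reduced profiles. By (19), they have the same dominant planes. Proposition 5 then contradicts the definition of $u^*$.

Suppose exactly one of $T,\tilde T$ exceeds $u^*$. One side of (19) is then a multiple of a unitary matrix. For the other side, $s_3/s_2\to0$ by Proposition 1. This is again a contradiction.

Therefore $T=\tilde T=u^*$ and $Q=\tilde Q$. Now (5) reduces to

$$e^{-\sigma l(l+1)/2}U^l(g)^{-1}=e^{-\tilde\sigma l(l+1)/2}U^l(\tilde g)^{-1}$$

for every spin $l$. Taking $U^l$ faithful gives $\sigma=\tilde\sigma$ and $g=\tilde g$. ■

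The argument never uses positivity of $C$. By (3), replacing $C$ by $-C$ replaces $\phi(l)^\dagger$ by $\phi(l)^{-1}$. Theorem 1 therefore also holds for two continuous, piecewise $\mathcal C^2$ profiles whose *largest* eigenvalue is always simple, with (4) applied to $-C$ and $-\tilde C$.

## VII. Estimation and Drift

### A. Consistent Estimation

Let $Y_1,\dots,Y_N$ be independent observations from $N_L(g,C)$. The estimates of [1] use the empirical means

$$\hat\phi_N(l)=\frac1N\sum_{j=1}^NU^l(Y_j)$$

for finitely many $l$. No fixed finite set of spins can identify all regular profiles. Indeed, the reduced profiles $\mathrm{diag}(e^{a(t)},e^{-a(t)},0)$, with $a$ a polynomial, form families of arbitrarily large dimension. Such families cannot all be mapped continuously and injectively into one Euclidean space. Using every spin removes this obstacle.

**Proposition 6:** Let $\mathcal P$ be a set of pairs $(g,C)$ with $C$ regular. Assume it is compact for uniform convergence and contains the true pair. Let $(\hat g_N,\hat C_N)$ minimize, over $\mathcal P$,

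$$\sum_l4^{-l}\,\|\hat\phi_N(l)-\phi(l)\|,$$

where the norm is the operator norm. Almost surely, $(\hat g_N,\hat\sigma_N,\hat T_N)\to(g,\sigma,T)$, and $\hat Q_N(\hat T_Nt)\to Q(Tt)$ uniformly for $t\in[-1,0]$.

*Proof:* Each norm is at most $2$ and is continuous on $\mathcal P$, so a minimizer exists. At the true pair, the sum tends to zero almost surely, by the strong law and dominated convergence. Every limit point of the minimizers thus has the true characteristic function. By Theorem 1, it has the true $g,\sigma,T,Q$. These quantities depend continuously on the pair, by (4). ■

### B. Identifiability of a Drift

Replace $dB_t$ in (1) by $dB_t+b\,dt$, with $b\in\mathfrak g$ and $C$ constant. Denote the endpoint distribution by $N_L(g,b,C)$. In a vector space, the drift $b$ could not be distinguished from the starting point.

**Proposition 7:** Let $C,\tilde C$ be constant, each with a simple smallest eigenvalue. Then $N_L(g,b,C)=N_L(\tilde g,\tilde b,\tilde C)$ if and only if $C=\tilde C$, $ge^b=\tilde ge^{\tilde b}$, and one of the following holds:

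(i) $b=\tilde b$;

(ii) both $\mathrm{ad}_b$ and $\mathrm{ad}_{\tilde b}$ commute with $C$.

*Proof:* Put $D=\mathrm{ad}_b$. The process $W_te^{(1-t)b}$ has the same endpoint as $W$. It solves (1) with starting point $ge^b$ and with the regular profile $e^{(t-1)D}Ce^{-(t-1)D}$. This proves the "if" part.

The eigenvalues of this profile are constant. By Theorem 1, equality of distributions therefore implies equality of the starting points and of the profiles. At $t=1$, this gives $C=\tilde C$ and $[D-\tilde D,C]=0$.

Suppose $b\ne\tilde b$. Then $C$ is invariant under rotations about $b-\tilde b$, which must be parallel to the axis $n$. Equality of the profiles gives $e^{tD}n=e^{t\tilde D}n$ for $-1\le t\le0$. Two differentiations yield $(b-\tilde b)\times(b\times n)=0$. Hence $b$ and $\tilde b$ are both parallel to $n$, which gives (ii). ■

In particular, among constant covariances with three distinct eigenvalues, one distribution determines all of $g$, $b$ and $C$. Taking $g=\tilde g=e$ answers the embedding question of [5], on $SU(2)$ and $SO(3)$, among Gaussian semigroups whose covariance has a simple smallest eigenvalue.

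## VIII. Application: Polarized Light in an Inhomogeneous Fiber

In the model of [1, Sec. VII], a fiber acts on the Stokes vector $p$ of the incoming light by a random rotation $Y\in SO(3)$. This rotation is the endpoint of a Brownian process, with distance along the fiber in the role of time. The diffusion can be anisotropic [14].

Let now $C(t)$ be the covariance of the local birefringence at position $t$. Since successive rotations compose on the left, $Y^{-1}\sim N_L(e,C)$.

**Proposition 8:** Among fibers with regular profile, the distributions of the output $Yp$, for inputs $p$ in a nonempty open subset of the unit sphere, determine $\sigma$, $T$ and $Q$.

*Proof:* Let $h$ be a spherical harmonic of degree $l$. The function $p\mapsto\mathbb E[h(Yp)]$ is the spherical harmonic $\mathbb E[U^l(Y^{-1})]h$. It is analytic, so it is determined by its values on an open set. The data therefore determine the characteristic function of $Y^{-1}$, and Theorem 1 applies. ■

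For example, suppose the birefringence is purely linear, with both linear variances positive and with a continuous, piecewise $\mathcal C^2$ covariance. Then $c_1=0<c_2$, and the profile is regular. If the local strength $\operatorname{tr}C(t)$ is known, it fixes the change of time in (4). The function $C$ is then determined exactly.

Layer peeling has been used to reconstruct the birefringence of one given optical device [15]. Proposition 8 concerns instead the statistics of a random fiber, and it requires neither a range of frequencies nor any interior measurement.

## IX. Conclusion

On $SU(2)$ and $SO(3)$, the endpoint distributions of Brownian processes with regular profile have been classified by the complete invariant $(g,\sigma,T,Q)$. Normal distributions in a vector space form a finite-dimensional family. Their counterparts here form an infinite-dimensional one, which records the anisotropy of the noise in the order in which it was applied.

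Three questions remain open. First, the proof reads the profile from quantities exponentially small in $l$, and no rate of estimation has been obtained. Second, Proposition 1 uses continuity of the profile and the gap $c_1<c_2$, so jumps and eigenvalue crossings call for a further argument. Third, in groups of higher rank, noises supported on one maximal torus can be reordered freely. A classification there must allow for this additional ambiguity.

## Appendix

Lemma 1 is the harmonic approximation behind (6). Lemma 2 is used in Proposition 4. Lemma 3, used in Proposition 5, is the classical theorem on bounded moments [16]. Its usual proof is recalled for completeness.

**Lemma 1:** As the integer $l$ tends to infinity, the three lowest eigenvalues of $Q[J]/2l$ tend to $\frac12,\frac12,\frac32$, uniformly for $Q$ in a compact subset of $\mathcal Q$.

*Proof:* After a rotation, it suffices to treat $Q=\mathrm{diag}(a_l,1/a_l,0)$ with $a_l\to a>0$. The quadratic form of $Q[J]/2l$ is

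$$q_l(v)=\big(a_l\|J_1v\|^2+a_l^{-1}\|J_2v\|^2\big)/2l.$$

Let $v_k$ be the coordinates of $v$ in the orthonormal basis $f_k=z^k/\|z^k\|$. Embed $V_l$ isometrically in $\ell^2\oplus\ell^2$, with $(v_0,\dots,v_l)$ in the first summand and $(v_{2l},\dots,v_{l+1})$ in the second.

One has $J_-f_k=\sqrt{(k+1)(2l-k)}\,f_{k+1}$. On finitely supported vectors, $J_1/\sqrt l$ and $J_2/\sqrt l$ therefore converge to $x\oplus x$ and $p\oplus(-p)$. Here $x,p$ are the position and momentum operators in the Hermite basis. The limiting form $q$ is that of two copies of $\frac12(ax^2+a^{-1}p^2)$. Its eigenvalues are $k+\frac12$, each of multiplicity two.

Finitely supported vectors are a core for $q$. The min–max principle thus bounds the upper limit of each eigenvalue of $q_l$ by the corresponding eigenvalue of $q$.

For the reverse inequality, $J_1^2+J_2^2=l(l+1)-J_3^2$ gives

$$q_l(v)\ge c\sum_k\big(1+\min(k,2l-k)\big)|v_k|^2.$$

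The first three eigenvectors of $q_l$ consequently stay in a compact subset of $\ell^2\oplus\ell^2$. Any subsequence has a further subsequence along which they converge to an orthonormal triple.

Let $v^{(l)}\to v$ be a fixed linear combination of these eigenvectors. The vectors $J_jv^{(l)}/\sqrt l$, for $j=1,2$, are bounded. They converge coordinatewise, hence weakly, to $(x\oplus x)v$ and $(p\oplus(-p))v$. It follows that $q(v)\le\liminf q_l(v^{(l)})$. A second use of the min–max principle completes the proof. ■

**Lemma 2:** Let $|\theta|\le\vartheta<1$, and let $h$ be holomorphic with $|h|\le1$ on $|z|\le1/4$. For $k\le2l/17$, the Taylor coefficients $a_k$ of $(1-\theta z^2)^lh(z)$ satisfy

$$\|a_kz^k\|\le\sqrt{2l+1}\;e^{-(1-\vartheta)k/2}.$$

*Proof:* The case $k=0$ is clear. Otherwise put $r^2=k/(2l-k)\le1/16$. Cauchy's inequality gives $|a_k|\le r^{-k}(1+\vartheta r^2)^l$.

The binomial distribution with parameters $2l$ and $k/2l$ has its mode at $k$. Hence

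$$\binom{2l}{k}r^{2k}(1+r^2)^{-2l}\ge\frac1{2l+1}.$$

Combining the two bounds,

$$\|a_kz^k\|\le\sqrt{2l+1}\left(\frac{1+\vartheta r^2}{1+r^2}\right)^l=\sqrt{2l+1}\left(1-\frac{(1-\vartheta)k}{2l}\right)^l,$$

which implies the claim. ■

**Lemma 3:** Let $h$ be continuous on $[0,\tau]$. If $\big|\int_0^\tau e^{-ls}h(s)\,ds\big|\le Ke^{-cl}$ for all large integers $l$, then $h=0$ on $[0,\min(c,\tau)]$.

*Proof:* For $0<u<\min(c,\tau)$,

$$\int_0^\tau\big(1-\exp(-e^{l(u-s)})\big)h(s)\,ds=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,e^{jlu}\int_0^\tau e^{-jls}h(s)\,ds.$$

The right-hand side has modulus at most $K(\exp(e^{l(u-c)})-1)$, which tends to zero. The left-hand side tends to $\int_0^uh$, by dominated convergence. Differentiation in $u$ gives the result. ■
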